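# Convergence and Traps of the Gibbs Sampler for the Latent Block Model with Generic Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Gibbs sampler of Keribin, Brault, Celeux and Govaert for the categorical Latent Block Model on an $n\times d$ table. Throughout, the numbers of clusters are fixed, $\log\max(n,d)=o(\min(n,d))$, and the true parameter avoids an explicit null set, which contains the models with equal margins. Started from a parameter drawn from the prior, and given at least the true numbers of clusters, the unmodified sampler finds the true partitions in a number of iterations that is bounded in probability. With the true numbers of clusters, it is then close to the posterior distribution up to label switching. In that case we also treat weak or sparse signals exceeding the order needed for exact recovery by any diverging factor. The convergence time is then polynomial, and we find its order when there are as many row as column clusters. By contrast, SEM-Gibbs started from random labels on a binary table with comparable sides keeps at most two clusters on each side. Finally, for a fixed, correctly specified model with at least three clusters on each side, the worst-case mixing time of the Gibbs sampler is at least exponential in $\min(n,d)$, even up to label switching. The traps are dense submatrices of the noise.

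**Key-words:** Co-clustering, Gibbs sampling, Stochastic EM, Empty clusters, Mixing time, Large average submatrices.

## 1 Introduction

The Latent Block Model (LBM) summarises a large table by clustering its rows and columns jointly (Govaert and Nadif, 2008). Its statistical theory is well developed. The conditional distribution of the labels concentrates on the truth (Mariadassou and Matias, 2015), and the maximum likelihood and variational estimators are consistent (Brault et al., 2020). These results do not say whether the algorithms used in practice, which are run from random starting points, reach the right answer.

In the categorical LBM, the row labels $z_1,\dots,z_n\in\{1,\dots,g\}$ and the column labels $w_1,\dots,w_d\in\{1,\dots,m\}$ are independent, with distributions $\pi$ and $\rho$. Given the labels, the cells $y_{ij}\in\{1,\dots,r\}$ are independent, with distributions $\alpha_{z_iw_j}$. The parameter is $\theta=(\pi,\rho,\alpha)$.

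Keribin et al. (2015) observed that maximum likelihood algorithms for this model often end with empty clusters. They proposed a Gibbs sampler with Dirichlet priors, followed by a variational step. On numerical evidence, they concluded that it avoids these traps and depends little on its starting point. We ask when this is true of the sampler, and why.

The closest guarantees concern the stochastic block model and require an informative initial partition. This is the case for the batch Gibbs sampler of Zhang and Zhou (2020), the Metropolis–Hastings algorithm of Zhuo and Gao (2021), and the variational EM algorithm of Liu et al. (2026). With more than two communities, Zhuo and Gao assume that the initial error rate already tends to zero. From random starts, mean field algorithms can fail (Mukherjee et al., 2018). When the margins of the classes are distinct, as they are here, a purpose-built algorithm recovers the labels (Brault and Channarond, 2016), but this gives no information on the sampler. Slow mixing is known for Gaussian mixtures (Tosh and Dasgupta, 2014) and for chains based on modularity (Bhamidi et al., 2026).

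We prove that the sampler converges from uninformative starts, for any fixed numbers of clusters and almost every parameter, with all parameters unknown. We know of no earlier result of this kind for the Gibbs sampler of a block model. The sampler does not avoid empty clusters. It succeeds because it redraws their parameters from the prior. We also prove that it has exponentially deep traps, in which no cluster is empty.

Section 2 defines the sampler, the asymptotic regimes and the genericity conditions. Section 3 deals with random starts and Section 4 with traps. Section 5 discusses what remains open. The main proofs are in the appendices.

**Notation.** Stars denote true values. The true groups are called *classes* and are indexed by $k\le g^*$ and $\ell\le m^*$, where $g^*,m^*\ge2$. The groups of the sampler are called *clusters* and are indexed by $p\le g$ and $q\le m$. Levels are indexed by $h$. We write $N=\max(n,d)$ and $\nu=\min(n,d)$, and limits are taken as $\nu\to\infty$. The posterior distribution is $\Pi$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $d$.

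## 2 Model definition and genericity

The priors are independent. They are $\mathcal D(a,\dots,a)$ for $\pi$ and $\rho$, and $\mathcal D(b,\dots,b)$ for each $\alpha_{pq}$, with arbitrary fixed $a,b>0$.

**One iteration of the Gibbs sampler**

1. Draw $\theta$ given $(\mathbf y,\mathbf z,\mathbf w)$. Its components are independent Dirichlet vectors, with the relevant counts added to the hyperparameters.
2. Draw the $z_i$ independently, with $\mathbb P(z_i=p)\propto\pi_p\prod_j\alpha_{pw_j}(y_{ij})$.
3. Draw the $w_j$ independently, with $\mathbb P(w_j=q)\propto\rho_q\prod_i\alpha_{z_iq}(y_{ij})$.

SEM-Gibbs replaces step 1 with the empirical proportions and block frequencies.

Let $\mathcal S$ be the open simplex of $\mathbb R^r$ and $H=\{x:\sum_hx^h=0\}$. The true proportions are fixed and positive, and

$$\alpha^*_{k\ell}=\mu+\varepsilon B_{k\ell},$$

with $\mu$ and $B_{k\ell}\in\mathcal B$ fixed. We consider three regimes.

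| Regime | $\varepsilon$ | $\mu$ | $\mathcal B$ | $\iota$ | $\omega$ |
|---|---|---|---|---|---|
| fixed | $1$ | in $\mathcal S$ | $\mathcal S-\mu$ | $1$ | $1$ |
| weak | $\to0$ | in $\mathcal S$ | $H$ | $\varepsilon^2$ | $\varepsilon^{r-1}$ |
| sparse | $\to0$ | $(1,0,\dots,0)$ | $\{x\in H:x^h>0\text{ for }h\ge2\}$ | $\varepsilon$ | $\varepsilon^{b(r-1)}$ |

Here $\iota$ is the order of the information in one cell, and $\omega$ is the order of the prior mass within distance $\varepsilon$ of $\mu$. We always assume that

$$\iota\nu/\log N\to\infty. \tag{1}$$

The rescaled Kullback divergence $D_n(x,x')=\iota^{-1}\mathrm{KL}(\mu+\varepsilon x\,\|\,\mu+\varepsilon x')$ has a limit $D$, which is analytic on $\mathcal B^2$. In the fixed regime $D=D_n$. In the weak and sparse regimes, $D(x,x')$ is respectively

$$\frac12\sum_h\frac{(x^h-x'^h)^2}{\mu^h}\qquad\text{and}\qquad\sum_{h\ge2}\Big(x^h\log\frac{x^h}{x'^h}-x^h+x'^h\Big).$$

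Labels are *coarse* if they split no class, that is, if $z_i=P(z_i^*)$ and $w_j=Q(w_j^*)$ for some maps $P,Q$. They are *exact* if, in addition, $P$ and $Q$ are injective. For occupied clusters $p,q$, let $\bar B_{pq}$ be the mean of the $B_{k\ell}$ over $P(k)=p$ and $Q(\ell)=q$, with weights $\pi_k^*\rho_\ell^*$. For an array $V$ with entries in $\mathcal B$ and a row map $P'$, define the costs

$$R_k(p)=\sum_\ell\rho^*_\ell\, D(B_{k\ell},V_{pQ(\ell)}),\qquad C_\ell(q)=\sum_k\pi^*_k\,D(B_{k\ell},V_{P'(k)q}). \tag{2}$$

Let $\tau_k=\sum_\ell\rho^*_\ell B_{k\ell}$, $\sigma_\ell=\sum_k\pi^*_kB_{k\ell}$ and $\bar\tau=\sum_k\pi^*_k\tau_k$. The parameter is *generic* if it satisfies two conditions.

- $G_1$: the $\tau_k$ are distinct and differ from $\bar\tau$, and the same holds for the $\sigma_\ell$.
- $G_2$: for all $P,Q$ and all $P'$ with values in the image of $P$, the costs (2) at $V=\bar B$ have no ties. That is, $R_k(p)\ne R_k(p')$ and $C_\ell(q)\ne C_\ell(q')$ for all $k,\ell$ and all distinct occupied clusters.

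Distinctness of the $\tau_k$ and of the $\sigma_\ell$ is, for binary data, the identifiability condition of Keribin et al. (2015).

**Proposition 1.** *In each regime, Lebesgue-almost every $(\pi^*,\rho^*,B)$ is generic.*

*Proof.* The conditions exclude the zeros of finitely many analytic functions on a connected open set. It is enough to check that none of them vanishes identically, and this is clear for $G_1$. For $R_k(p)-R_k(p')$, we may assume $P(k)\ne p'$. Take $x\ne x'$ in $\mathcal B$, and set $B_{k'\ell}=x'$ if $P(k')=p'$ and $B_{k'\ell}=x$ otherwise. Then $R_k(p)=0<R_k(p')$. The same construction applies to columns, whatever $P'$ is. ∎

## 3 Convergence from random starts

We consider two initialisations, both independent of $(\mathbf y,\mathbf z^*,\mathbf w^*)$.

- *Random parameter.* The initial column labels are arbitrary. In the first iteration, step 1 is replaced with an independent draw of $\theta$ from a fixed distribution under which the proportions are positive and $\alpha$ has a density. The prior is an example.
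- *Random labels.* The initial labels are independent and uniform.

Let $T$ be the first iteration at which the labels are exact. Let $\mathrm{TV}_t$ be the total variation distance, given $\mathbf y$, between the distribution of the unlabelled partitions at iteration $t$ and their posterior distribution. Since step 1 is exact, this distance also controls the next draw of $\theta$, up to label switching.

**Theorem 1 (Convergence of the Gibbs sampler).** *Assume (1) and a generic parameter. Start from a random parameter or, in the fixed regime with $n\asymp d$, from random labels.*

*(i) In the fixed regime, with $g\ge g^*$ and $m\ge m^*$, for every integer $t\ge1$,*
$$\limsup\mathbb P(\text{the labels at iteration }t\text{ are not exact})\le Ce^{-ct}.$$

*(ii) In all three regimes, with $(g,m)=(g^*,m^*)$, for every $t>0$ and $s=\lceil t\,\omega^{-\max(g,m)}\rceil$,*
$$\limsup\mathbb P(T>s)\le Ce^{-ct},\qquad\limsup\mathbb E[\mathrm{TV}_s]\le Ce^{-ct}.$$

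*(iii) In the weak and sparse regimes, with $(g,m)=(g^*,m^*)$, for every $t>0$,*
$$\limsup\mathbb P\big(T\le t\,\omega^{-\min(g,m)}\big)\le Ct.$$

*The constants do not depend on $t$.*

*Proof.* See Appendices A and B.

The theorem has several consequences.

(a) In the fixed regime with the true numbers of clusters, the sampler produces an approximate posterior draw in $O(nd)$ operations, the cost of reading the table. By Proposition 1, the genericity assumption holds almost surely when $\theta^*$ is itself drawn from the prior.

(b) By (i), one short run with upper bounds on $g^*$ and $m^*$ also selects the model. It suffices to count the occupied clusters.

(c) When $g=m$, the time $T$ has exact order $\varepsilon^{-g(r-1)}$ in the weak regime and $\varepsilon^{-bg(r-1)}$ in the sparse regime. These orders do not involve $a$, while $b$ multiplies the exponent for sparse tables. This is in line with the harmful effect of large $b$ reported by Keribin et al. (2015).

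(d) Condition (1) is optimal for exact recovery, up to an arbitrarily slowly diverging factor. Indeed, suppose $n\ge d$. Even when $\theta^*$ and $\mathbf w^*$ are known, the optimal rule misclassifies each row independently with probability at least $ce^{-C\iota d}$.

The next result isolates the role of the prior.

**Theorem 2 (Collapse of SEM-Gibbs).** *Consider binary data in the fixed regime, with $n\asymp d$, condition $G_1$ and any $g,m\ge2$. Start either algorithm from random labels. With probability tending to one, exactly two row clusters and two column clusters are occupied after the first iteration. For SEM-Gibbs, the other clusters remain empty for ever.*

*Proof.* See Appendix B.

Thus, for generic binary models with $\max(g^*,m^*)\ge3$ and enough clusters, the same start leads SEM-Gibbs to fail and the Gibbs sampler to succeed, each with probability tending to one.

The proof of Theorem 1 shows that the sampler moves whole classes at a time. It follows the Bregman co-clustering algorithm of Banerjee et al. (2007) on the small matrix $B$, with empty clusters reseeded at random. Reseeding is a familiar repair for $k$-means, and here the prior supplies it.

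## 4 Traps

This section concerns the fixed regime with $(g,m)=(g^*,m^*)$. If two classes share a cluster, one cluster is spare. Section 3 shows that the error is corrected when the spare cluster is empty. We now describe two ways for it to stay occupied.

### 4.1 Split classes

The spare cluster may share a third class with another cluster.

**Theorem 3 (Cost of a large $a$).** *Assume the fixed regime, (1), a generic parameter, and $(g,m)=(g^*,m^*)$ with $g\ge3$. There are three row classes with the following property. Start from the true labels, but merge the first two classes and split the third by tossing a coin whose bias is drawn from $\mathrm{Beta}(a,a)$. Then $\mathbb P(T\le t_n)\to0$ for every sequence of positive integers*
$$t_n=o\big(n^a(nd)^{-m(r-1)/2}\big).$$

*Proof.* See Appendix C.

For a binary table with $n\asymp d$, $m=4$ and $a=16$, the time needed is at least of order $n^{12}$. A prior chosen to prevent empty clusters delays the event that lets the sampler recover.

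### 4.2 Spurious blocks

If a row cluster and a column cluster are both spare, they can keep each other occupied. The rows are held by their unusual values on the columns, and conversely. Noise is enough to sustain this, whatever $a$ and $b$ are.

**Theorem 4 (Exponentially slow mixing).** *Assume the fixed regime, (1), a generic parameter, and $(g,m)=(g^*,m^*)$ with $g,m\ge3$. There is $c>0$ such that, with probability tending to one over the data, some initial labels satisfy*
$$\mathbb P(T\le e^{c\nu})\le e^{-c\nu}\qquad\text{and}\qquad\mathrm{TV}_t\ge\tfrac12\ \text{ for all }t\le e^{c\nu},$$
*where the probability refers to the sampler. The same holds for every Markov chain on the labels that preserves the posterior and changes at most one label per step.*

*Proof.* See Appendix D.

The last statement covers the single-label collapsed updates of Wyse and Friel (2012) at fixed $(g,m)$. It shows that the bottleneck belongs to the posterior itself.

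Theorems 1 and 4 apply to the same data. A bound valid for all starting points could therefore not have explained the success of the sampler. A similar contrast is known for the low-temperature Ising model (Gheissari and Sinclair, 2022).

The trap is built around a submatrix of nearly maximal average. Such submatrices were studied in Gaussian noise by Bhamidi et al. (2017) and Gamarnik and Li (2018), and our overlap computation follows theirs. We combine a second moment bound with concentration as in Frieze (1990), and use a planted distribution as in Achlioptas and Coja-Oghlan (2008). The additional step here is to prove stability under a sampler that also updates the proportions and the block parameters.

## 5 Discussion

For generic parameters, the Gibbs sampler does escape the empty cluster traps of SEM-Gibbs. It does so by passing through empty clusters. Its own traps arise when spare clusters cannot be emptied, so its insensitivity to the starting point holds for the random starts above but not for all starts.

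Three questions remain open.

The first concerns equal margins, for which Theorem 1(i) fails. If all the $\tau_k$ are equal and all the $\sigma_\ell$ are equal, a random parameter leads to a single block. The ideal update of Appendix A never leaves that state, so $T\to\infty$ in probability. We have not determined the rate.

The second is whether the convergence time is polynomial from every start that is independent of the noise. Theorem 3 gives only a lower bound.

The third concerns growing numbers of clusters, which would require control of our constants.

# Appendices

## A One iteration from coarse labels

A sequence is *negligible* if it is $O(N^{-C})$ for every $C$. By (1), eventually $\varepsilon\ge1/N$, so a negligible sequence is small compared with every power of $\omega$.

By Bernstein's inequality and (1), there is a sequence $\delta_n\to0$ such that the following event $\mathcal A$ has probability tending to one.

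- The class proportions are within $\delta_n$ of $\pi^*$ and $\rho^*$.
- The level frequencies of each row $i$ over each column class $\ell$ are $\mu+\varepsilon x_{i\ell}$, with $|x_{i\ell}-B_{z_i^*\ell}|\le\delta_n$.
- The same holds with rows and columns exchanged.

In this appendix, probabilities refer to the sampler, and the estimates are uniform over data in $\mathcal A$. We use three elementary facts.

**(F1)** $D_n\to D$ uniformly on compact subsets of $\mathcal B^2$, and $D(x,x')>0$ for $x\ne x'$. A weighted mean of functions $D(x_s,\cdot)$ equals $D(\bar x,\cdot)$ plus a constant, where $\bar x$ is the weighted mean of the $x_s$.

**(F2)** For $x$ in a compact subset of $\mathcal B$, the infimum of $D_n(x,x')$ over $|x'|>M$ tends to infinity with $M$, uniformly in $x$ and $n$. In the weak regime this is Pinsker's inequality. In the sparse regime it follows from $D_n(x,x')\ge\sum_{h\ge2}(\sqrt{x^h}-\sqrt{x'^h})^2$. In the fixed regime it is vacuous.

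**(F3)** Let $V=(\alpha-\mu)/\varepsilon$, with $\alpha$ drawn from the prior. For fixed $M$, we have $\mathbb P(|V|\le M)\asymp\omega$. Given this event, the law of $V$ converges in total variation to a law with positive density on $\mathcal B\cap\{|x|<M\}$. Both claims follow by rescaling the Dirichlet density.

Let $D_{\max}$ be the maximum of $D$ over pairs of points in the convex hull of the $B_{k\ell}$. Fix $M>1+\max|B_{k\ell}|$ so large that

$$\tfrac12\min_{k,\ell}(\pi_k^*,\rho_\ell^*)\,D_n(x,x')>2+D_{\max}/\min_\ell\rho^*_\ell \tag{3}$$

whenever $|x'|>M$ and $x$ lies in a fixed compact neighbourhood of the $B_{k\ell}$.

**The ideal update.** Let the current labels be coarse, with maps $(P,Q)$. Set $V_{pq}=\bar B_{pq}$ in the occupied blocks. In the other blocks, step 1 draws $\alpha_{pq}$ from the prior, and we set $V_{pq}=(\alpha_{pq}-\mu)/\varepsilon$ using these same draws.

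1. An empty row cluster $p$ is *active* if $|V_{pq}|\le M$ for all $q\in\operatorname{im}Q$. Let $P'(k)$ minimise $R_k$ over the occupied and active row clusters.
2. An empty column cluster $q$ is *active* if $|V_{pq}|\le M$ for all $p\in\operatorname{im}P'$. Let $Q'(\ell)$ minimise $C_\ell$ over the occupied and active column clusters.

There is a *move* if $(P',Q')\ne(P,Q)$. There is a *failure* if the sampler does not output the coarse labels given by $(P',Q')$.

**Lemma 1.** *The minimisers are almost surely unique, and*
$$\mathbb P(\text{failure})\le o(1)\,\mathbb P(\text{some cluster is active})+\text{a negligible term}.$$

*Proof.* Chernoff bounds for Gamma variables give $\alpha_{pq}=\mu+\varepsilon(\bar B_{pq}+o(1))$ in the occupied blocks, outside a negligible event. From any labels, each proportion is below $x$ with probability $O((Nx)^a)$. Hence, outside a negligible event, all their logarithms are $o(\iota\nu)$.

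Write $d_\ell$ for the size of column class $\ell$. Row $i$ then chooses $p$ with probability proportional to $\exp(-\iota d\,\tilde R_i(p))$, where

$$\tilde R_i(p)=\sum_\ell\frac{d_\ell}{d}\,D_n\Big(x_{i\ell},\frac{\alpha_{pQ(\ell)}-\mu}{\varepsilon}\Big)+o(1).$$

If the rows follow $P'$, the analogous formula holds for the columns.

We have $R_k(P'(k))\le R_k(P(k))\le D_{\max}$ for every $k$, and therefore $C_\ell(Q(\ell))\le D_{\max}/\rho_\ell^*$. By (3), an inactive empty cluster has an actual cost exceeding these bounds by at least one.

Let $\mathcal B_\eta$ be compact sets increasing to $\mathcal B$ as $\eta\downarrow0$. Call the draw *$\eta$-regular* if all entries of $V$ appearing in the compared costs lie in $\mathcal B_\eta$, and any two compared costs differ by at least $\eta$. For such a draw, (F1) shows that the actual costs of occupied and active clusters are within $o(1)$ of (2). The failure probability is then at most $CNe^{-c\eta\iota\nu}$, which is negligible.

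If no cluster is active, $G_2$ makes the draw $\eta$-regular for small $\eta$. It remains to treat active clusters.

Condition on a nonempty set of active row clusters. By (F3), their entries in the occupied columns have an absolutely continuous limit law. Consider a difference of two row costs, or of the costs of two occupied column clusters for one of the finitely many possible maps $P'$. If it involves none of these entries, it is nonzero by $G_2$. Otherwise it is a nonconstant analytic function of them, because each entry appears in only one of the two costs. It is thus almost surely nonzero under the limit law.

Next condition on the entries used in the row update and on a nonempty set of active column clusters. The cost of each active column cluster is independent of the other column costs and has an atomless limit law.

The same arguments exclude ties for finite $n$. They also give

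$$\mathbb P(\text{not }\eta\text{-regular})\le(\chi(\eta)+o(1))\,\mathbb P(\text{some cluster is active}),$$

with $\chi(\eta)\to0$ as $\eta\to0$. Letting $\eta$ decrease slowly proves the lemma. ∎

Define
$$\Phi(P,Q)=\sum_{k,\ell}\pi_k^*\rho_\ell^*\,D(B_{k\ell},\bar B_{P(k)Q(\ell)}).$$

**Lemma 2.** *Every move strictly decreases $\Phi$, so exact labels admit no move. Under the assumptions of Theorem 1(i) or (ii), from coarse labels that are not exact,*
$$\mathbb P(\text{move})\ge c\,\omega^{\max(g,m)},\qquad\mathbb P(\text{failure})=o(\mathbb P(\text{move})).$$

*Proof.* Hold $V$ fixed. Each reassignment lowers $\sum\pi_k^*\rho_\ell^*D(B_{k\ell},V_{P(k)Q(\ell)})$, strictly if a map changes. By (F1), replacing $V$ with the new block means cannot increase this sum. This proves the first claim, and $\Phi=0$ at exact labels.

Let $g'=|\operatorname{im}P|$ and $m'=|\operatorname{im}Q|$. Suppose that $P$ is not injective, so that some row cluster is empty. Define the *profile* of class $k$ as the vector of $\rho^*$-weighted means of $B_{k\ell}$ over the sets $Q^{-1}(q)$. By (F1), the profile is the unique value of $(V_{pq})_{q\in\operatorname{im}Q}$ that minimises $R_k(p)$.

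Two classes in the same cluster have different profiles by $G_1$. One of them therefore has a profile different from the means of its cluster. If an empty cluster draws its $m'$ entries in a small fixed neighbourhood of that profile, this class leaves its cluster. By (F3), $\mathbb P(\text{move})\ge c\,\omega^{m'}$.

If $Q$ is not injective, the corresponding event for an empty column cluster forces $P'\ne P$ or $Q'\ne Q$. Hence $\mathbb P(\text{move})\ge c\,\omega^{g'}$. This proves the first bound.

By Lemma 1, it remains to show that $\mathbb P(\text{some cluster is active})\le C\,\mathbb P(\text{move})$. This is immediate when $\omega=1$. In general, since $P'=P$ when there is no move,

$$\mathbb P(\text{some cluster is active})\le\mathbb P(\text{move})+C\,\mathbf 1_{g'<g}\,\omega^{m'}+C\,\mathbf 1_{m'<m}\,\omega^{g'}.$$

When $(g,m)=(g^*,m^*)$, the inequality $g'<g$ means that $P$ is not injective, and likewise for $Q$. The two lower bounds above then apply. ∎

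## B Proofs of Theorems 1 and 2

**First iteration from a random parameter.** Condition on the initial $\theta$ and column labels. By a subsequence argument, we may assume that the proportions of these labels converge to numbers $\lambda_q$. Let $\varepsilon_\infty=\lim\varepsilon\in\{0,1\}$. By Hoeffding's inequality, the log-weight of cluster $p$ for a row of class $k$, divided by $d$, converges in probability to

$$\sum_q\lambda_q\sum_h(\mu+\varepsilon_\infty\tau_k)^h\log\alpha_{pq}^h,$$

uniformly over the rows. This is a nonconstant analytic function of $\alpha_{p\cdot}$, so there are almost surely no ties. As $\log n=o(d)$, with probability tending to one all rows of class $k$ choose the same cluster $P(k)$.

The limiting column scores are $\sum_{k,h}\pi_k^*(\mu+\varepsilon_\infty B_{k\ell})^h\log\alpha^h_{P(k)q}$. Almost surely they have no ties for any $P$. The labels are therefore coarse after one iteration, with probability tending to one. If $\varepsilon_\infty=0$, the scores do not depend on the class, and the labels form a single block.

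**First iteration from random labels, and Theorem 2.** Let $\bar\alpha=\mu+\bar\tau$. Expand each block frequency in the class compositions of its row cluster and its column cluster. For either algorithm, this gives

$$\alpha_{pq}=\bar\alpha+\xi_p/\sqrt n+\zeta_q/\sqrt d+O_P(1/n).$$

The $\xi_p\in H$ converge in law to independent centred Gaussian vectors with covariance $g\sum_k\pi_k^*(\tau_k-\bar\tau)(\tau_k-\bar\tau)^\top$. The $\zeta_q$ behave in the same way, with the $\sigma_\ell$ in place of the $\tau_k$. Uniformly over the rows of class $k$, the log-odds of $p$ against $p'$ are

$$\frac d{\sqrt n}\Big(\sum_h\frac{(\tau_k-\bar\tau)^h(\xi_p-\xi_{p'})^h}{\bar\alpha^h}+o_P(1)\Big).$$

Since $\tau_k\ne\bar\tau$, the sum has a nondegenerate Gaussian limit. With probability tending to one, each row class therefore goes entirely to its maximising cluster. The same computation applies to the columns, whatever the new row labels are. So the labels are again coarse.

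If $r=2$, then $H$ is a line, and the choice depends only on the sign of $\tau_k-\bar\tau$. Both signs occur, so exactly the two clusters with extreme $\xi_p$ are occupied. The same holds for the columns. SEM-Gibbs gives proportion zero to an empty cluster and never refills it. This proves Theorem 2. ∎

**Lemma 3.** *Under (1) and $G_1$, if $(g,m)=(g^*,m^*)$, then $\Pi(\text{exact labels})\to1$ in probability.*

*Proof.* Fix $\eta$ small compared with the distances between the $\tau_k$ and between the $\sigma_\ell$. Let $\mathcal G$ be the set of tables with the following property. There is a surjective labelling $\hat{\mathbf z}$ such that the level frequencies of each row $i$ are within $\eta\varepsilon$ of $\mu+\varepsilon\tau_{\hat z_i}$, and there is a similar labelling $\hat{\mathbf w}$ of the columns. These labellings are determined by the table. On $\mathcal A$, for large $n$ and $d$, they exist and are the true labels.

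Let $\mathcal E$ be the event that $\mathbf y\in\mathcal G$ and $(\mathbf z,\mathbf w)$ is not a relabelling of $(\hat{\mathbf z},\hat{\mathbf w})$. Since $(g,m)=(g^*,m^*)$, on $\mathcal E$ two rows of one cluster have different values of $\hat z$, or the same happens for two columns.

Given any parameter and labels, two rows of one cluster have the same expected frequencies. In the first case above, for some $h\ge2$, their observed frequencies lie on opposite sides of one of finitely many deterministic intervals of length at least $c\varepsilon$. In the sparse regime, the endpoints of these intervals are $O(\varepsilon)$. Whichever side of the midpoint the common mean lies on, Chernoff's bound gives probability at most $e^{-c\iota d}$. Columns are treated likewise. Thus $\mathcal E$ has negligible probability under the Bayesian joint distribution.

The set of parameters whose coordinates are all at least $1-1/(nd)$ times those of $\theta^*$ has prior mass at least $N^{-C}$. On this set, the likelihood satisfies $f(\mathbf y;\theta)\ge c\,f(\mathbf y;\theta^*)$ for every $\mathbf y$. The integrated likelihood is therefore at least $N^{-C}f(\mathbf y;\theta^*)$, and

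$$\mathbb E_{\theta^*}[\Pi(\mathcal E)]\le N^C\,\mathbb P_{\rm Bayes}(\mathcal E)\to0.\qquad∎$$

**Proof of Theorem 1.** With probability tending to one, $\mathcal A$ holds and the first iteration gives coarse labels. Consider coarse labels that are not exact. By Lemma 2, the time until a move or a failure is geometric, with mean at most $C\omega^{-\max(g,m)}$, and it ends in failure with probability $o(1)$. Since $\Phi$ decreases, fewer than $g^{g^*}m^{m^*}$ moves can occur before a failure. This proves the upper bound on $T$, in the settings of both (i) and (ii).

By Lemmas 1 and 2, exact labels change with probability $o(1)$ per iteration. This gives (i).

In (ii), the exact labels form one orbit under relabelling. By symmetry and invariance of $\Pi$, a chain started on this orbit is outside it at any given later time with probability at most $\Pi(\text{not exact})/\Pi(\text{exact})$. Lemma 3 then gives $\mathbb E[\mathrm{TV}_s]\le\mathbb P(T>s)+o(1)$.

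For (iii), the first iteration gives a single block, and a failure before $T$ has probability $o(1)$. Consider a move to exact labels. If some column cluster was empty, all $g$ of its entries must have norm at most $M$, which has probability $O(\omega^g)$. Otherwise $Q$ was bijective and an empty row cluster must be active, which has probability $O(\omega^m)$. A union bound over the iterations completes the proof. ∎

## C Proof of Theorem 3

We first construct a stable wrong partition, which is also used in Appendix D. Take $m'=m$ for Theorem 3 and $m'=m-1$ for Theorem 4. Let $(P,Q)$ minimise $\Phi$ over maps into $\{1,\dots,g-1\}$ and $\{1,\dots,m'\}$.

Both maps are onto, since otherwise the argument of Lemma 2 would lower $\Phi$. By minimality and $G_2$, at $V=\bar B$ and $P'=P$ each class has a strictly smaller cost in its own cluster than in any other occupied cluster.

The map $P$ merges exactly two classes. As $g\ge3$, some class is alone in its cluster, and we number both the class and the cluster 1. When $m'=m-1$, we do the same for the columns.

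Put $p^\circ=1$ if $p=g$, and $p^\circ=p$ otherwise. Define $q^\circ$ in the same way if $m'=m-1$, and put $q^\circ=q$ if $m'=m$. Labels are *framed* if $z_i^\circ=P(z_i^*)$ and $w_j^\circ=Q(w_j^*)$ for all $i,j$. Framed labels are never exact.

**Lemma 4.** *There is $\eta_0>0$ such that the following holds on $\mathcal A$. Suppose that the labels are framed, that $|\alpha_{pq}-\mu-\bar B_{p^\circ q^\circ}|\le\eta_0$ for all $p,q$, and that all proportions exceed $e^{-\eta_0\nu}$. Then an update of the rows, or of the columns, leaves the labels framed with probability at least $1-e^{-c\nu}$.*

*Proof.* Replacing $\alpha_{pq}$ with $\mu+\bar B_{p^\circ q^\circ}$ and dropping the proportions changes each log-weight of a row by $O(\eta_0d)$. After this replacement, the log-weight is $-d(R_k(p^\circ)+o(1))$, up to a term that does not depend on $p$. For small $\eta_0$, the strict cost inequalities bound the probability of leaving the frame by $Cne^{-cd}$. Columns are treated likewise. ∎

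The condition on the proportions fails with probability $O((Ne^{-\eta_0\nu})^a)\le e^{-c\nu}$, from any labels.

Now let $m'=m$, and start from framed labels in which class 1 is split between clusters 1 and $g$. Denote the split by $s$ and its initial beta-binomial law by $f_0(s)$. Let $F$ be the set of the two splits with an empty part. Then $f_0(F)\le Cn^{-a}$ on $\mathcal A$.

While $s\notin F$, each block has at least $cd$ cells, and its frequencies are $\mu+\bar B_{p^\circ q}+o(1)$. The hypotheses of Lemma 4 thus hold except with probability $e^{-c\nu}$.

Up to this error per iteration, and until it reaches $F$, the split can be coupled with the two-component Gibbs sampler on the rows of class 1, with the column labels fixed. Indeed, $\pi_g/(\pi_1+\pi_g)$ has the required Beta distribution. The invariant law of this auxiliary chain is $\bar f(s)\propto f_0(s)f(\mathbf y\mid s)$, where $f(\mathbf y\mid s)$ is the integrated likelihood of these rows.

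Its initial law is bounded by $\max_s(f_0/\bar f)$ times $\bar f$, and invariance preserves this bound. Writing $s_0$ for an element of $F$, we get, for every $t$,

$$\mathbb P(s^{(t)}\in F)\le f_0(F)\,\max_s\frac{f(\mathbf y\mid s_0)}{f(\mathbf y\mid s)}.$$

Consider a block of $\kappa$ cells whose frequencies are bounded away from zero. By Stirling's formula, its integrated likelihood is of order $\kappa^{-(r-1)/2}$ times its maximum likelihood. Splitting a block cannot decrease the maximum likelihood. The last ratio is therefore at most $C(nd)^{m(r-1)/2}$, and

$$\mathbb P(T\le t)\le C(t+1)\,n^{-a}(nd)^{m(r-1)/2}+te^{-c\nu}+o(1).$$

Since $t_n$ is at most polynomial in $N$, the theorem follows. ∎

## D Proof of Theorem 4

### D.1 Scales

We use the frame of Appendix C with $m'=m-1$. We condition on true labels whose proportions are as in $\mathcal A$. Let $\mathcal R_k$ and $\mathcal C_\ell$ be the true classes, $n_1=|\mathcal R_1|$, $d_1=|\mathcal C_1|$ and $\beta=\alpha_{11}^*$. In this appendix, $|\cdot|$ is the norm associated with $\langle x,x'\rangle=\sum_hx^hx'^h/\beta^h$.

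Identify $y_{ij}$ with its indicator vector, and put

$$E_{ij}=y_{ij}-\alpha^*_{z_i^*w_j^*},\qquad E(I,J)=\sum_{i\in I,\,j\in J}E_{ij}.$$

Fix a unit vector $x_0\in H$, and let $X_{ij}=\langle x_0,E_{ij}\rangle$ and $S(I,J)=\langle x_0,E(I,J)\rangle$. On $\mathcal R_1\times\mathcal C_1$, the $X_{ij}$ are independent, identically distributed, bounded and centred. They have variance one, and $\mathbb E[X_{ij}E_{ij}]=x_0$. Their log-Laplace transform is $\psi(t)=t^2/2+O(t^3)$.

We shall fix a small $\delta>0$, and then a much smaller $\gamma>0$. Constants in $O(\cdot)$ depend on neither. Let $\Lambda=\gamma\nu$. Let $K$ be the largest integer not exceeding $n_1/e$ with $K\log(n_1/K)\le\Lambda$, and define $L$ likewise from $d_1$. Set

$$u=\Lambda/K,\qquad v=\Lambda/L,\qquad\Delta=2\sqrt{\Lambda/(KL)}.$$

Thus $L\Delta^2=4u$ and $K\Delta^2=4v$.

Since $\log N=o(\Lambda)$, we have $K,L\to\infty$, $\log(n_1/K)=u(1-o(1))$ and $\log(d_1/L)=v(1-o(1))$. For fixed $\gamma$, one of $u,v$ is bounded and the other is $O(\log N)$. Hence $\Delta^2=4uv/\Lambda\to0$. Taking $\gamma$ small makes $u$ and $v$ as large as we wish. In particular, we may assume $K\le\delta^3n$ and $L\le\delta^3d$.

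For a set of rows, put $\mathcal H(I)=|I|\log(en/|I|)$, except that $\mathcal H(I)=\log N$ when $I$ is a true class. Define $\mathcal H(J)$ likewise. Hoeffding's inequality and a union bound show that, with probability tending to one,

$$|E(I,J)|^2\le C\,|I|\,|J|\,(\mathcal H(I)+\mathcal H(J))\qquad\text{for all }I,J. \tag{4}$$

We have $\mathcal H(I)=O(\Lambda)$ if $|I|\le2K$, and $\mathcal H(I)\le2\delta\Lambda$ if $|I|\le\delta K$. The same holds for columns.

We also use the following Chernoff bound for a sum $Y$ of independent variables in $[0,1]$:

$$\mathbb P(Y\ge x)\le(e\,\mathbb EY/x)^x. \tag{5}$$

### D.2 Existence of a seed

Let $I_0\subset\mathcal R_1$ and $J_0\subset\mathcal C_1$ have sizes $K$ and $L$. For $i\in\mathcal R_1$, put

$$\lambda_i=\Delta\,S(\{i\},J_0)-3u.$$

This will approximate the log-odds of the spare cluster for row $i$. Let $s_i=-1$ for $i\in I_0$, and $s_i=1$ otherwise.

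Fix a large constant $A$. Set $W_i=1$ if $|E(\{i\},J_0)|>A\sqrt{Lu}$, or if $|E(\{i\},\mathcal C_\ell)|>A\sqrt{du}$ for some $\ell$. Otherwise set

$$W_i=\min\{1,\exp(s_i\lambda_i+u/12)\}.$$

Define $W'_j$ symmetrically for $j\in\mathcal C_1$. The pair $(I_0,J_0)$ is a *seed* if, for all $k$ and $\ell$,

$$|E(I_0,J_0)-KL\Delta x_0|\le\delta KL\Delta,\quad|E(I_0,\mathcal C_\ell)|\le\delta\sqrt{Kd\Lambda},\quad|E(\mathcal R_k,J_0)|\le\delta\sqrt{nL\Lambda}, \tag{6}$$

$$\sum_iW_i\le\delta K/8,\qquad\sum_jW_j'\le\delta L/8. \tag{7}$$

**Lemma 5.** *For each small $\delta$ and all sufficiently small $\gamma$, a seed exists with probability tending to one.*

*Proof.* We show that every submatrix of nearly maximal sum is a seed, and then that such a submatrix exists.

*Step 1: the planted distribution.* Fix $(I_0,J_0)$. Let $\mathbb Q$ have density $\exp(\Delta S(I_0,J_0)-KL\psi(\Delta))$ with respect to the true distribution. Under $\mathbb Q$ the cells are independent, and $E_{ij}$ has mean $\Delta x_0+O(\Delta^2)$ on $I_0\times J_0$.

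The means of the last two sums in (6) are $O(\sqrt{KL\Lambda})$, which is less than half of the bounds imposed. By Hoeffding's inequality, (6) fails with $\mathbb Q$-probability at most $Ce^{-c\delta^2\Lambda}$.

For a suitable $A$, independent of $\delta$ and $\gamma$, the same inequality shows that the first case in the definition of $W_i$ has probability at most $e^{-2u}$. For the other case we use $\min(1,e^x)\le e^{tx}$, valid for $0\le t\le1$. For $i\notin I_0$, the choice $t=3/4$ bounds the expectation by

$$\exp\big(L\psi(3\Delta/4)-9u/4+u/16\big)=e^{-17u/16+o(u)}.$$

For $i\in I_0$, the choice $t=1/4$ gives

$$\exp\big(L\psi(3\Delta/4)-L\psi(\Delta)+3u/4+u/48\big)=e^{-5u/48+o(u)}.$$

Since $n_1\le Ke^u$, it follows that $\mathbb E_{\mathbb Q}\sum_iW_i\le Ke^{-u/20}$ for large $u$. The $W_i$ are independent. By (5), the first part of (7) fails with probability at most $e^{-\delta\Lambda/200}$ once $u$ is large enough. The second part is symmetric. Thus

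$$\mathbb Q\big((I_0,J_0)\text{ is not a seed}\big)\le e^{-6\eta\Lambda},$$

where $\eta\in(0,1)$ depends on $\delta$ but not on $\gamma$.

*Step 2: first moment.* A change of measure gives

$$\mathbb P\big(S(I_0,J_0)\ge(1-\eta)KL\Delta,\ (I_0,J_0)\text{ is not a seed}\big)\le e^{-2\Lambda+4\eta\Lambda-6\eta\Lambda+o(\Lambda)}.$$

There are at most $e^{2\Lambda+K+L}$ pairs, and $K+L\le\eta\Lambda$ for small $\gamma$. With probability tending to one, every pair with $S\ge(1-\eta)KL\Delta$ is therefore a seed.

*Step 3: second moment.* Let $Z$ count the pairs with $S\ge KL\Delta$. Since $\Delta\to0$ and $\Lambda\to\infty$, the moderate deviation principle gives each pair probability $e^{-2\Lambda+o(\Lambda)}$.

Consider two pairs sharing $xK$ rows and $x'L$ columns. The sum of their two values of $S$ has variance $2(1+xx')KL$. By Chernoff's bound, both pairs are counted with probability at most $\exp(-4\Lambda/(1+xx')+o(\Lambda))$.

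Such couples form a fraction at most $2^{K+L}e^{-(x+x')\Lambda+o(\Lambda)}$ of all couples. Their contribution to $\mathbb EZ^2/(\mathbb EZ)^2$ is thus at most

$$2^{K+L}\exp\Big(\Lambda\Big[\frac{4xx'}{1+xx'}-x-x'\Big]+o(\Lambda)\Big).$$

The bracket is nonpositive, because $x+x'$ and $1+xx'$ are both at least $2\sqrt{xx'}$. Summing over the overlaps, we get

$$\mathbb P(Z>0)\ge2^{-K-L}e^{-o(\Lambda)}. \tag{8}$$

*Step 4: concentration.* We use the following inequality of Talagrand (1995). A convex 1-Lipschitz function of independent variables in a bounded interval deviates from its median by more than $t$ with probability at most $4e^{-ct^2}$, where $c$ depends only on the interval.

The maximum of $S(I_0,J_0)$ over all pairs is convex and $\sqrt{KL}$-Lipschitz in the $X_{ij}$. It therefore deviates from its median by more than $\eta KL\Delta/2$ with probability at most $4e^{-c\eta^2\Lambda}$. For small $\gamma$, this is less than the right-hand side of (8). The median is thus at least $(1-\eta/2)KL\Delta$. The maximum is then at least $(1-\eta)KL\Delta$ with probability tending to one, and Step 2 concludes. ∎

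### D.3 Stability

Fix data satisfying $\mathcal A$ and (4), together with a seed. For framed labels, let $I\subset\mathcal R_1$ be row cluster $g$, and let $J\subset\mathcal C_1$ be column cluster $m$. Define

$$\mathcal T(\delta)=\{\text{framed labels}:\ |I\triangle I_0|\le\delta K,\ |J\triangle J_0|\le\delta L\}.$$

**Lemma 6.** *One can choose $\delta$, and then $\gamma$, so that one iteration from any state of $\mathcal T(\delta)$ leads to $\mathcal T(\delta/2)$ with probability at least $1-e^{-c\nu}$. The same holds if the columns are updated before the rows.*

*Proof.* *Step 1: the parameter.* Let $J_q$ be column cluster $q$, and let $\beta_q$ be the mean of $\alpha^*_{1w_j^*}$ over $j\in J_q$. Thus $\beta_1=\beta_m=\beta$. We claim that, except with probability $e^{-c\nu}$,

$$\begin{aligned}
&\alpha_{gm}=\beta+\Delta x_0+O(\sqrt\delta\,\Delta),\qquad\alpha_{1m}=\beta+O(\sqrt\delta\,\Delta),\\
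&\alpha_{gq},\ \alpha_{1q}=\beta_q+O(\sqrt{\delta u/d})\quad\text{for }q\ne m,\\
&\log(\pi_g/\pi_1)=-u+O(\delta u).
\end{aligned}\tag{9}$$

The estimates obtained by exchanging rows and columns hold as well.

We first check the claims on $\alpha$ for the block frequencies.

- The difference $E(I,J)-E(I_0,J_0)$ is a signed sum over four rectangles, each of area $O(\delta KL)$. By (4), it is $O(\sqrt{\delta KL\Lambda})=O(\sqrt\delta\,KL\Delta)$. With (6), this handles block $(g,m)$.
- In the same way, $E(I,\mathcal C_\ell)=O(\sqrt{\delta Kd\Lambda})$. The term $E(I,J)=O(\sqrt{KL\Lambda})$ obeys this bound too, since $L\le\delta d$. This handles the blocks $(g,q)$ with $q\ne m$.
- Write the noise of a block $(1,q)$ as a signed sum over true classes and the sets $I,J$. By (4), the error in its frequencies is $O(\sqrt{\Lambda/(nd)})$ for $q\ne m$, and $O(\sqrt{\Lambda/(nL)})$ for $q=m$. Since $K\le\delta n$, both errors are within (9).

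A $\mathrm{Beta}(s,s')$ variable is sub-Gaussian with variance proxy $1/(4(s+s'+1))$ (Marchal and Arbel, 2017). In a block of $\kappa$ cells, the draw of $\alpha$ is therefore within $\sqrt{\delta\Lambda/\kappa}$ of the frequencies, except with probability $Ce^{-c\delta\Lambda}$. This error is also within (9).

Finally, $\pi_g/\pi_1$ is a ratio of Gamma variables with shapes $a+|I|$ and $a+n_1-|I|$. A Gamma variable $G$ with shape $s$ satisfies $\mathbb P(|\log(G/s)|>x)\le2e^{-s(x-1)}$. Taking $x=\delta u\ge2$ proves the last line of (9).

Since $\Delta\to0$, all block frequencies and all $\alpha_{pq}$ are $\mu+\bar B_{p^\circ q^\circ}+o(1)$. By Lemma 4, the frame is preserved except with probability $e^{-c\nu}$.

*Step 2: exceptional rows.* Call $i\in\mathcal R_1$ *ordinary* if $W_i<1$ and

$$|E(\{i\},J)-E(\{i\},J_0)|\le A'\sqrt{\delta Lu}, \tag{10}$$

where $A'$ is a large constant. By (7), at most $\delta K/8$ rows have $W_i=1$.

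Suppose that more than $\delta K/8$ rows violate (10). Then there are a set $J'\in\{J\setminus J_0,\ J_0\setminus J\}$, a level $h$ and a set $I'$ of $\lceil\delta K/(32r)\rceil$ rows with the following property. The sums $E^h(\{i\},J')$, $i\in I'$, have the same sign and size at least $cA'\sqrt{\delta Lu}$. Applying (4) to $I'\times J'$ gives

$$c\,|I'|^2A'^2\,\delta Lu\le C\,|I'|\cdot\delta L\cdot\delta\Lambda.$$

As $\Lambda=Ku$, this bounds $A'$ by a constant independent of $\delta$ and $\gamma$. We choose $A'$ larger than that constant. At most $\delta K/4$ rows are then not ordinary.

*Step 3: ordinary rows.* The log-odds $\tilde\lambda_i$ of cluster $g$ against cluster 1 are

$$\log\frac{\pi_g}{\pi_1}+\sum_q|J_q|\big[\mathrm{KL}(\beta_q\|\alpha_{1q})-\mathrm{KL}(\beta_q\|\alpha_{gq})\big]+\sum_{q,h}E^h(\{i\},J_q)\log\frac{\alpha^h_{gq}}{\alpha^h_{1q}}.$$

By (9), the term $q=m$ of the first sum is $-2u+O(\sqrt\delta\,u)$, and its other terms are $O(\delta u)$.

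For an ordinary row, $E(\{i\},J)=O(\sqrt{Lu})$, and $E(\{i\},J_q)=O(\sqrt{du})$ for $q\ne m$. Moreover, $\log(\alpha^h_{gm}/\alpha^h_{1m})=\Delta x_0^h/\beta^h+O(\sqrt\delta\,\Delta)$. Using (10) and $\Delta\sqrt{Lu}=2u$, the second sum is $\Delta S(\{i\},J_0)+O(\sqrt\delta\,u)$. Altogether,

$$\tilde\lambda_i=\lambda_i+O(\sqrt\delta\,u).$$

We now fix $\delta$ so that this error is at most $u/24$. Say that a row errs if it belongs to $I_0$ and chooses cluster 1, or lies outside $I_0$ and chooses cluster $g$. An ordinary row errs with probability at most

$$e^{s_i\tilde\lambda_i}\le W_i\,e^{-u/24}.$$

The choices are independent. By (5) and (7), more than $\delta K/4$ ordinary rows err with probability at most $(e^{1-u/24})^{\delta K/4}\le e^{-c\nu}$. Adding the exceptional rows, the new set $I$ satisfies $|I\triangle I_0|\le\delta K/2$.

Steps 2 and 3 used only (4), (9), the seed conditions and $|J\triangle J_0|\le\delta L$. Their transposes therefore apply to the column update, with the same $\theta$ and the new set $I$. The order of the two updates plays no role. ∎

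### D.4 Conclusion

By Lemma 6, the Gibbs sampler started in $\mathcal T(\delta)$ leaves this set within $t$ iterations with probability at most $te^{-c\nu}$. The set contains no exact labels, while the exact labels have posterior mass tending to one by Lemma 3. Decreasing $c$ proves the theorem for the Gibbs sampler.

For single-label chains, let $\mathcal U=\mathcal T(\delta/2)$ and $\mathcal V=\mathcal T(\delta)\setminus\mathcal U$. The time reversal of the stationary Gibbs sampler is the sampler that updates the columns first. Applying Lemma 6 in both directions gives

$$(1-e^{-c\nu})\,\Pi(\mathcal V)\le\mathbb P_\Pi(\text{one iteration goes from }\mathcal V\text{ to }\mathcal U)\le e^{-c\nu}\,\Pi(\mathcal U).$$

Let $\partial\mathcal U$ be the set of states outside $\mathcal U$ that differ from a state of $\mathcal U$ in one label. Such a state either lies in $\mathcal V$ or is not framed.

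Consider a change of one row label that breaks the frame. By conjugacy, the ratio of the new posterior probability to the old one is $O(N)$ times a ratio of two products of sequential predictive probabilities for the cells of that row. Every row cluster has at least $K/2\to\infty$ rows, so adding or removing cells of one row changes its block frequencies by $o(1)$. By Step 1 of Lemma 6, the predictive distributions are therefore $\mu+\bar B_{p^\circ q^\circ}+o(1)$. The strict cost inequalities of Appendix C bound the ratio by $CNe^{-cd}$. Columns are treated likewise.

Each state has $O(N)$ neighbours, so

$$\Pi(\partial\mathcal U)\le e^{-c\nu}\,\Pi(\mathcal U).$$

Now start a posterior-preserving single-label chain from $\Pi(\cdot\mid\mathcal U)$. At every time, its law is bounded by $\Pi/\Pi(\mathcal U)$. It can leave $\mathcal U$ only through $\partial\mathcal U$, so it leaves within $t$ steps with probability at most $te^{-c\nu}$. For $t=\lfloor e^{c\nu/2}\rfloor$, some deterministic initial state satisfies the same bound. Lemma 3 concludes as before. ∎
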